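\documentclass[11pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Precise Deviations for Stable-Like Poisson-Kingman Models]{Precise Deviations for Stable-Like Poisson-Kingman Models and a Converse to the Feng-Hoppe Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K_n$ be the number of types in a sample from the normalized jumps of a subordinator with Laplace exponent $\psi$. Assuming that $u\psi'(u)/\psi(u)$ stays away from $0$ and $1$ at infinity, we obtain precise deviations for $K_n$, uniformly from the fluctuation scale up to a small multiple of $n$, and a Cram\'er-type theorem. If $\psi$ is regularly varying with index in $(0,1)$, any multiple less than one is allowed and the Cram\'er range is sharp. Conversely, for an arbitrary infinite L\'evy measure, if $\frac1n\ln\PP(K_n\geq xn)$ has a finite nonzero limit at a single $x\in(0,1)$, then $\psi$ is regularly varying and $K_n/n$ has the large deviation rate function of the Ewens-Pitman model. Among regularly varying $\psi$, we also determine exactly when the Ewens-Pitman prefactor is retained.
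\end{abstract}

\maketitle

\section{Introduction}

The Ewens-Pitman model describes a sample from a population whose type frequencies follow the Poisson-Dirichlet distribution $PD(\alpha,\theta)$, where $0<\alpha<1$ and $\theta>-\alpha$. The number $K_n$ of types in a sample of size $n$ satisfies $K_n/n^{\alpha}\to S_{\alpha,\theta}$ almost surely, and the limit is called the $\alpha$-diversity (see \cite{P2}). Feng and Hoppe \cite{FH} proved a large deviation principle (LDP) for $K_n/n$ with speed $n$ and rate function
\begin{equation}\label{rate}
I_\alpha(x)=\sup_{0<z<1}\big\{\ln z-x\ln(1-(1-z)^{\alpha})\big\},\qquad 0\leq x\leq 1 .
\end{equation}
This function is continuous and strictly increasing, and $I_\alpha(0)=0$. Moderate deviations were obtained in \cite{FFG}, a Berry-Esseen bound in \cite{DF}, a concentration inequality in \cite{BF}, and extensions to hierarchical Pitman-Yor models in \cite{FFP,Y}. The work closest to ours is that of Peng and Zhou \cite{PZ}, who went beyond the logarithmic scale. They expressed $\PP(K_n=k)$ through a sum of Sibuya variables and found precise large and moderate deviations by the saddle point method. They also suggested looking for a Cram\'er-type theorem that compares the tails of $K_n/n^\alpha$ and $S_{\alpha,\theta}$.

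These results rest on the exact scaling of the stable subordinator, from which $PD(\alpha,\theta)$ is built. The same construction applies to other subordinators \cite{K,P1}. Let $\rho$ be an infinite measure on $(0,\infty)$ with $\int(1\wedge y)\rho(dy)<\infty$. Let $(J_i)$ be a Poisson process with intensity $\rho$, and put
$$
T=\sum_iJ_i,\qquad \psi(u)=-\ln\EE e^{-uT}=\int_0^\infty(1-e^{-uy})\rho(dy).
$$
In the \emph{Poisson-Kingman model} one samples with replacement from the frequencies $J_i/T$, and $K_n$ again denotes the number of types. These are the homogeneous normalized random measures of Bayesian statistics \cite{RLP,JLP}. We write $\PP_0$ for this model. For real $\theta$ with $m_\theta=\EE_0T^{-\theta}<\infty$, we let $\PP_\theta$ have density $T^{-\theta}/m_\theta$ with respect to $\PP_0$. When $\psi(u)=u^\alpha$, this is the Ewens-Pitman model \cite{P1}, and we then write $\PP_{\alpha,\theta}$ and $m_{\alpha,\theta}=\Gamma(1+\theta/\alpha)/\Gamma(1+\theta)$.

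Before a tail formula is used for inference, one wants to know how much of it depends on $\rho$ being exactly stable. We are not aware of earlier precise deviation results for $K_n$ with a general L\'evy measure. In this article we prove such results, and we determine which L\'evy measures share the rate function of \cite{FH} and which share the prefactor of \cite{PZ}.

\subsection{Notations}

\begin{itemize}
\item The local index of $\psi$ is $a(u)=u\psi'(u)/\psi(u)\in(0,1)$.
\item Condition \textbf{(H)} is $0<\liminf_{u\to\infty}a(u)\leq\limsup_{u\to\infty}a(u)<1$. We call such models stable-like. The measure $\rho$ need not have a density, and $a(u)$ may oscillate.
\item Condition \textbf{(RV$_\alpha$)} is $\lim_{u\to\infty}a(u)=\alpha\in(0,1)$. By Karamata's theorems \cite[Section 1.7]{BGT}, it holds if and only if $\psi$ is regularly varying at infinity with index $\alpha$, and if and only if $\rho((y,\infty))$ is regularly varying at zero with index $-\alpha$.
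\item The positive constants $c,C$ and the constants in $O(\cdot)$ may depend on $\rho$, $\theta$ and other fixed parameters, but not on $n$ or $k$. We write $f\asymp g$ if $cg\leq f\leq Cg$, and $f\sim g$ if $f/g\to1$.
\item For real $0<k<n$ and $0\leq v<u$, we define
\begin{gather*}
h(u,v)=\psi(u)-k+k\ln\frac{k}{\psi(u)-\psi(v)}+n\ln\Big(1-\frac vu\Big),\\
\cE=\cE(n,k)=\inf_{u>0}\ \sup_{0\leq v<u}h(u,v).
\end{gather*}
\end{itemize}

\subsection{Main Results}

Under (H) the fluctuation scale of $K_n$ is $\psi(n)$. The first theorem treats moderate and large deviations with one formula.

\begin{theorem}[Precise deviations]\label{main}
Assume {\rm(H)} and $m_\theta<\infty$. There are $x_0\in(0,1)$ and $A<\infty$ such that the following holds uniformly for integers $n,k$ with $A\psi(n)\leq k\leq x_0n$. The minimax $\cE$ is attained at a unique point $(u,v)$, which satisfies $0<v<u$, and
\begin{align}
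\PP_\theta(K_n=k)&=\frac{(u/n)^{\theta}}{m_\theta}\,\frac{n\,e^{-\cE}}{u(u-v)\sqrt{2\pi k\,|\det\nabla^2h(u,v)|}}\Big[1+O\Big(\frac1\cE\Big)\Big],\label{localformula}\\
\PP_\theta(K_n\geq k)&=\frac{u\psi'(u)}{v\psi'(v)}\,\PP_\theta(K_n=k)\Big[1+O\Big(\frac1\cE\Big)\Big].\label{globalformula}
\end{align}
Here $\cE\to\infty$ when $k/\psi(n)\to\infty$, and $\cE\asymp n$ when $k\asymp n$. Under {\rm(RV$_\alpha$)}, every $x_0\in(0,1)$ is allowed, with $A$ depending on $x_0$.
\end{theorem}

For $\psi(u)=u^\alpha$ we have $u=k^{1/\alpha}$ and $\cE=nI_\alpha(k/n)$, and the main terms are those of \cite{PZ}. In that case $n^\alpha S_{\alpha,\theta}=\psi(n/T)$. The next theorem therefore contains the Cram\'er-type result suggested there.

\begin{theorem}[Cram\'er-type moderate deviations]\label{cramer}
Assume {\rm(H)} and $m_\theta<\infty$. Let $k=k_n\in\{1,\dots,n\}$ and $b_n=-\ln\PP_\theta(\psi(n/T)\geq k)$.
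\begin{itemize}
\item[(a)] If $b_n=o(\sqrt k)$, then $\PP_\theta(K_n\geq k)\sim\PP_\theta(\psi(n/T)\geq k)$.
\item[(b)] If {\rm(RV$_\alpha$)} holds, $k/\psi(n)\to\infty$ and $k/n\to0$, then
$$
\ln\frac{\PP_\theta(K_n\geq k)}{\PP_\theta(\psi(n/T)\geq k)}=-(1+o(1))\frac{b_n^2}{2(1-\alpha)^2k}+o(1).
$$
\end{itemize}
\end{theorem}

In the Ewens-Pitman model, take $k=yn^\alpha=o(n)$ with $y\to\infty$. Then $b_n\asymp y^{1/(1-\alpha)}$, so $\PP_{\alpha,\theta}(K_n\geq yn^\alpha)\sim\PP_{\alpha,\theta}(S_{\alpha,\theta}\geq y)$ if and only if $y=o(n^{\alpha(1-\alpha)/(1+\alpha)})$.

The third theorem does not assume (H).

\begin{theorem}[One level determines the LDP]\label{converse}
Let $\rho$ be any infinite L\'evy measure as above, and let $\theta=0$. The following are equivalent.
\begin{itemize}
\item[(i)] For at least one $x\in(0,1)$, $\frac1n\ln\PP_0(K_n\geq xn)$ has a limit in $(-\infty,0)$.
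\item[(ii)] {\rm(RV$_\alpha$)} holds for some $\alpha\in(0,1)$.
\item[(iii)] $K_n/n$ satisfies the LDP with speed $n$ and rate function $I_\alpha$ for some $\alpha\in(0,1)$.
\end{itemize}
The index $\alpha$ is the same in {\rm(ii)} and {\rm(iii)}.
\end{theorem}

The implication (i)$\Rightarrow$(ii) is a Mercerian theorem in the spirit of Drasin and Shea (see \cite[Chapter 5]{BGT}), but the equation behind it is nonlinear. Its analogue for one value of the moment generating function is false, as we show in Section \ref{remarks}.

The prefactor is much less robust than the rate function.

\begin{theorem}[Persistence of the prefactor]\label{prefactor}
Assume {\rm(RV$_\alpha$)}, $\theta>-\alpha$ and $m_\theta<\infty$. Fix $0<x'<x''<1$ and put $\delta_{n,k}=\ln[\PP_\theta(K_n=k)/\PP_{\alpha,\theta}(K_n=k)]$. The statements on $\delta_{n,k}$ below are meant uniformly for $x'\leq k/n\leq x''$ as $n\to\infty$. Those on $\psi$ are meant for some $\kappa>0$ as $u\to\infty$.
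\begin{itemize}
\item[(a)] $\delta_{n,k}=O(\ln n)$ if and only if $\psi(u)=\kappa u^\alpha+O(\ln u)$.
\item[(b)] $\delta_{n,k}=O(1)$ if and only if $\psi(u)=\kappa u^\alpha+O(1)$.
\item[(c)] $\delta_{n,k}$ converges to a finite constant if and only if $\psi(u)=\kappa u^\alpha+\gamma+o(1)$ for some $\gamma\in\mathbb R$. In this case $e^{\delta_{n,k}}\to e^{-\gamma}\kappa^{-\theta/\alpha}m_{\alpha,\theta}/m_\theta$.
\end{itemize}
\end{theorem}

For the normalized generalized gamma model, $\psi(u)=(u+\zeta)^\alpha-\zeta^\alpha$ and $\theta=0$, the local large deviation formula of \cite{PZ} is thus multiplied by $e^{\zeta^\alpha}$. For $\psi(u)=u^\alpha+u^{\alpha'}$ with $0<\alpha'<\alpha$, the rate function is still $I_\alpha$, but the prefactor is not of polynomial order.

Section \ref{representation} gives integral representations for the law of $K_n$. Section \ref{local} proves (\ref{localformula}), and Section \ref{global} proves (\ref{globalformula}) and Theorem \ref{cramer}. Theorems \ref{converse} and \ref{prefactor} are proved in Section \ref{converses}, and Section \ref{remarks} contains some remarks.

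\section{Integral Representations for the Law of $K_n$}\label{representation}

We follow \cite{PZ} in passing to a random walk. The Sibuya distribution is replaced by a family of distributions on $\{1,2,\dots\}$ indexed by $u>0$:
\begin{equation}\label{Pu}
P_u(j)=\frac{1}{\psi(u)}\int_0^\infty\frac{(uy)^je^{-uy}}{j!}\rho(dy)=\frac{u^j|\psi^{(j)}(u)|}{j!\,\psi(u)}.
\end{equation}
The generating function of $P_u$ is $f_u(z)=1-\psi(u(1-z))/\psi(u)$. Note that $P_u(1)=a(u)$ and
\begin{equation}\label{symbol}
u^j|\psi^{(j)}(u)|\leq j!\,\psi(u),\qquad j\geq1 .
\end{equation}
Under $\QQ_u$, let $S_k$ be a sum of $k$ independent variables with law $P_u$. The first lemma is a form of Pitman's formula \cite[Corollary 6]{P1}.

\begin{lemma}\label{rep1}
For $n>-\theta$ and $1\leq k\leq n$,
\begin{equation}\label{integral}
\PP_\theta(K_n=k)=\frac{n!}{m_\theta\Gamma(n+\theta)}\int_0^\infty u^{\theta}\,\frac{\psi(u)^ke^{-\psi(u)}}{k!}\,\QQ_u(S_k=n)\,\frac{du}{u}.
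\end{equation}
\end{lemma}

\begin{proof}
A given partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_k$ has probability $m_\theta^{-1}\EE_0[T^{-n-\theta}\sum\prod_lJ_{i_l}^{n_l}]$, where the sum is over distinct $i_1,\dots,i_k$. Insert $T^{-n-\theta}=\Gamma(n+\theta)^{-1}\int_0^\infty u^{n+\theta-1}e^{-uT}du$. By the Mecke formula, the probability equals
$$
\frac{1}{m_\theta\Gamma(n+\theta)}\int_0^\infty u^{n+\theta-1}e^{-\psi(u)}\prod_{l=1}^k|\psi^{(n_l)}(u)|\,du .
$$
Multiply by $n!/(k!\prod_ln_l!)$, sum over $n_1+\dots+n_k=n$, and use (\ref{Pu}).
\end{proof}

The tail has a representation of its own, which comes from the usual Poisson embedding (see \cite{GHP}).

\begin{lemma}\label{rep2}
Let $\xi_k$ have the Gamma$(k,1)$ distribution. For $1\leq k\leq n$ and every $u>0$,
\begin{equation}\label{tailrep}
\PP_0(K_n\geq k)=\EE\big[\QQ_{\psi^{-1}(\xi_k)}(S_{k-1}\leq n-1)\big]\geq\frac{\psi(u)^ke^{-\psi(u)}}{k!}\,\QQ_u(S_k\leq n).
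\end{equation}
\end{lemma}

\begin{proof}
Given the jumps, let type $i$ be observed at the times of a Poisson process of rate $J_i$, independently for different $i$. The successive observations form a sample from $(J_i/T)$. Let $N(u)$ be the number of types seen by time $u$. By the marking theorem, $N$ is a Poisson process with mean function $\psi$. Given $N(u)=k$, the number of observations by time $u$ is distributed as $S_k$ under $\QQ_u$. If $N(u)=k$ and this number is at most $n$, then $K_n\geq k$. This gives the lower bound.

Next, $K_n\geq k$ means that the $k$th type is discovered after at most $n-1$ earlier observations. Discoveries occur with intensity $\psi'(u)du$. The Mecke formula gives
$$
\PP_0(K_n\geq k)=\int_0^\infty\frac{\psi(u)^{k-1}e^{-\psi(u)}}{(k-1)!}\,\QQ_u(S_{k-1}\leq n-1)\,\psi'(u)\,du ,
$$
which is the stated identity.
\end{proof}

\section{Local Precise Deviations}\label{local}

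In this section and the next we assume (H) and $m_\theta<\infty$. Fix $\eps\in(0,\frac12)$ such that $\eps\leq a(u)\leq1-\eps$ for large $u$. For large $v$ and $u\geq v$,
\begin{equation}\label{power}
(u/v)^{\eps}\leq\psi(u)/\psi(v)\leq(u/v)^{1-\eps}.
\end{equation}
For $B>1$, the ranges $y<1/(Bv)$ and $y>B/v$ contribute at most $2\psi(Bv)/B$ and $2\psi(v/B)$ to the integral defining $\psi(v)$. For large $v$, both are at most $2B^{-\eps}\psi(v)$. We can therefore fix $B$ so that, for large $v$,
\begin{equation}\label{mass}
\rho\big([1/(Bv),B/v]\big)\geq\psi(v)/2 .
\end{equation}
Together with (\ref{symbol}), this gives for each fixed $j\geq1$ and large $v$
\begin{equation}\label{deriv}
v^j|\psi^{(j)}(v)|\asymp\psi(v).
\end{equation}

We first confine the integral (\ref{integral}) to a window $W=\{u:k/L\leq\psi(u)\leq Lk\}$.

\begin{lemma}\label{window}
Let $M>0$, and let $L$ be a sufficiently large integer. For large $n$ and $\psi(n)\leq k\leq n$, the contribution of $u\notin W$ to {\rm(\ref{integral})} is at most $e^{-Mk}$. Moreover, with $\bar\alpha=\limsup_{u\to\infty}a(u)$,
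\begin{equation}\label{crude}
\limsup_{n\to\infty}\frac1n\ln\PP_\theta(K_n\geq xn)\leq-I_{\bar\alpha}(x),\qquad0<x<1 .
\end{equation}
\end{lemma}

\begin{proof}
The L\'evy measure $L\rho$ has the same laws $P_u$. Its total mass $T$ is a sum of $L$ copies of the original one, so it also has a finite moment of order $-\theta$. If $\psi=\psi(u)\leq k/L$, then $\psi^ke^{-\psi}\leq(e/L)^k(L\psi)^ke^{-L\psi}$. By Lemma \ref{rep1} applied to $L\rho$, these $u$ contribute at most $C_L(e/L)^k$.

For $y=\psi(u)\geq Lk$ we use $1\leq u\leq Cy^{1/\eps}$, $du/u\leq dy/(\eps y)$ and $y^k/k!\leq2^ke^{y/2}$. These $u$ contribute at most $n^C2^ke^{-Lk/4}$. Since $k\geq cn^\eps$, the first assertion follows.

For (\ref{crude}), take $M>I_{\bar\alpha}(x)/x$. If $k\geq xn$ and $u\in W$, then $cn\leq u\leq n^C$ and $\QQ_u(S_k=n)\leq z^{-n}f_u(z)^{xn}$ for each $z\in(0,1)$. Also $\limsup_{u\to\infty}f_u(z)\leq1-(1-z)^{\bar\alpha}$. Sum (\ref{integral}) over $k\geq xn$ and optimize over $z$.
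\end{proof}

Put $\Lambda(y)=y-1-\ln y$. From now on we fix $M=1+\ln(1/\eps)$, and we fix $L$ as in Lemma \ref{window} so large that $\Lambda(L)>M$ and $\Lambda(1/L)>M$.

Next we estimate $\QQ_u(S_k=n)$ by exponential tilting, as Jain and Pruitt \cite{JP} did for lower tails. The estimate has to be uniform in $u$ and in the tilt. For $0<v<u$ write
$$
w=u-v,\qquad z=w/u,\qquad d=w/v,\qquad\Delta=\psi(u)-\psi(v).
$$
Let $X$ have the tilted law
\begin{equation}\label{tilted}
\PP(X=j)=\frac{P_u(j)z^j}{f_u(z)}=\frac1\Delta\int_0^\infty\frac{(wy)^je^{-wy}}{j!}\,e^{-vy}\rho(dy),\qquad j\geq1 .
\end{equation}
Its $j$th factorial moment is $w^j|\psi^{(j)}(v)|/\Delta$. We denote its mean by $\mu=w\psi'(v)/\Delta$ and its variance by $\sigma^2$.

\begin{lemma}\label{llt}
Fix $r<1$. Let $u\in W$, and let $v\leq ru$ be large. Then $k\sigma^2\asymp d^2\psi(v)$. If $k$ and $n=k\mu$ are integers, then
$$
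\QQ_u(S_k=n)=\frac{f_u(z)^kz^{-n}}{\sqrt{2\pi k\sigma^2}}\Big[1+O\Big(\frac1{\psi(v)}\Big)\Big].
$$
\end{lemma}

\begin{proof}
Put $\nu=\psi(v)$. We have $\Delta\asymp k$, $w\asymp u$ and $d\geq c$. The factorial moments and (\ref{symbol}) give
\begin{equation}\label{moments}
k\,\EE X^j\leq Cd^j\nu,\qquad j\leq4 .
\end{equation}
Let $\varphi(s)=\EE e^{\mathrm isX}$. We claim that
\begin{equation}\label{cf}
k(1-|\varphi(s)|^2)\geq c\,\nu\min\{|sd|^2,|sd|^\eps\},\qquad|s|\leq\pi .
\end{equation}
By (\ref{deriv}), $\PP(X=1)\geq c$ and $\PP(X=2)\geq c$. If $X'$ is an independent copy of $X$, then
$$
1-|\varphi(s)|^2=\EE[1-\cos s(X-X')]\geq c\,\EE[1-\cos s(X-1)].
$$
Put $s_0=1/(2B)$. For $s_0\leq|s|\leq\pi$, the event $X=2$ gives (\ref{cf}), because $k\geq c\nu d^\eps$ by (\ref{power}).

For $0<|s|\leq s_0$, put $m=\min\{1\vee d,s_0/|s|\}\geq1$. A Poisson variable $Y$ with mean in $[m/B,Bm]$ satisfies $\PP(m/(2B)\leq Y-1\leq2Bm)\geq c$. For large $m$ this follows from Chebyshev's inequality, and for bounded $m$ from the event $Y-1=\lceil m\rceil$. Restrict the integral in (\ref{tilted}) to $wy\in[m/B,Bm]$, where $vy\leq C$. By (\ref{mass}) at the point $w/m$,
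$$
k\,\PP\big(m/(2B)\leq X-1\leq2Bm\big)\geq c\,\psi(w/m).
$$
On this event $|s|(X-1)\leq1$, so $k(1-|\varphi(s)|^2)\geq cs^2m^2\psi(w/m)$. If $m=1\vee d$, the right side is at least $c|sd|^2\nu$. Otherwise $m=s_0/|s|<d$, and it is at least $c|sd|^\eps\nu$ by (\ref{power}). This proves (\ref{cf}). Letting $s\to0$ and using (\ref{moments}), we get $k\sigma^2\asymp d^2\nu$.

By Fourier inversion,
$$
\QQ_u(S_k=n)=f_u(z)^kz^{-n}\,\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(s)^ke^{-\mathrm ins}ds .
$$
Substitute $y=s\sqrt{k\sigma^2}$. For $|y|\leq\nu^{1/6}$, Taylor's formula and (\ref{moments}) show that the integrand is
$$
e^{-y^2/2}\big[1-\mathrm i\varkappa y^3+O\big((y^4+y^6)/\nu\big)\big],
$$
where $\varkappa=O(\nu^{-1/2})$ does not depend on $y$. The odd term integrates to zero. For $|y|>\nu^{1/6}$, (\ref{cf}) bounds the integrand by $e^{-c|y|^\eps}$, whose integral over this range is $O(1/\nu)$.
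\end{proof}

We now locate the saddle point. Let $n,k$ be real with $A\psi(n)\leq k\leq n$, and define $u_0,\tau,v_0,\beta$ by
$$
\psi(u_0)=k,\qquad\tau=n/u_0,\qquad\psi'(v_0)=\tau,\qquad\beta=\psi(v_0).
$$
Concavity gives $\tau\leq1/A$, so $n$, $v_0$ and $\beta$ are large when $A$ is large. Since $\psi'(u_0)<k/u_0\leq\tau$, we have $v_0<u_0$ and $\beta<k$. Also $nv_0/u_0=v_0\psi'(v_0)\asymp\beta$. Hence $k/n\asymp(k/\beta)(v_0/u_0)$, and (\ref{power}) yields
\begin{equation}\label{scales}
c\,(\beta/k)^{(1-\eps)/\eps}\leq k/n\leq C\,(\beta/k)^{\eps/(1-\eps)} .
\end{equation}

We use the coordinates $p=\ln u$ and $q=\ln v$, and put $p_0=\ln u_0$. Write
\begin{gather*}
h=k\Lambda(\psi(u)/k)+R,\qquad R(u,v)=n\ln\Big(1-\frac vu\Big)-k\ln\Big(1-\frac{\psi(v)}{\psi(u)}\Big),\\
F(p)=\sup_{0\leq v<u}R(u,v),\qquad G(p)=k\Lambda(\psi(u)/k)+F(p).
\end{gather*}
Then $\cE=\inf G$ and $R=n\ln z-k\ln f_u(z)$. Since $f_u(z)\geq a(u)z$, we have $0\leq F\leq-k\ln a(u)$. In particular,
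\begin{equation}\label{Ebound}
\cE\leq G(p_0)=F(p_0)\leq(M-1)k .
\end{equation}

\begin{lemma}\label{saddle}
There are $x_1\in(0,1)$, $r<1$ and $A<\infty$ such that the following holds for real $n,k$ with $A\psi(n)\leq k\leq x_1n$. Under {\rm(RV$_\alpha$)}, every $x_1\in(0,1)$ is allowed.
\begin{itemize}
\item[(a)] For $u\in W$, the function $R(u,\cdot)$ has a unique maximum point $v=v(u)$. It satisfies $k\mu=n$, $v\leq ru$, $v\asymp v_0$ and $-h_{qq}=k\sigma^2/d^2\asymp\beta$. As functions of $p$, the quantities $q$, $\ln\sigma$, $F/\beta$ and $G/k$ have bounded derivatives of each fixed positive order, and
\begin{equation}\label{Fprime}
F'(p)=\frac{k\psi(v)}{\Delta}\,\big(a(v)-a(u)\big).
\end{equation}
\item[(b)] $G$ has a unique minimum point $p_*$, which is its only critical point with $u\in W$. It lies at distance at least $c$ from the ends of $\ln W$. We have $G''(p_*)\asymp k$, $G(p)-\cE\geq ck(p-p_*)^2$ on $\ln W$, and
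\begin{equation}\label{shift}
|p_*-p_0|\leq C|F'(p_0)|/k,\qquad0\leq F(p_0)-\cE\leq CF'(p_0)^2/k,\qquad\cE\asymp\beta .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) This part holds for every $x_1<1$, with constants that are uniform for $x_1\leq\frac12$. As a function of $\ln z$, $R$ has first derivative $n-k\mu$ and second derivative $-k\sigma^2<0$. By concavity and (\ref{deriv}), $\mu\leq\psi'(v)/\psi'(u)\leq(u/v)^C$ for large $v$. So there is $r<1$ such that $k\mu<n$ for $v\geq ru$. For $v\leq ru$ we have $w\asymp u\asymp u_0$ and $\Delta\asymp k$, and therefore $k\mu/n\asymp\psi'(v)/\psi'(v_0)$. By (\ref{power}) and (\ref{deriv}), the equation $k\mu=n$ has a root, and the root satisfies $v\asymp v_0$. Since $\partial\ln z/\partial q=-1/d$, Lemma \ref{llt} gives $-R_{qq}=k\sigma^2/d^2\asymp\beta$ there.

When $v\asymp v_0$ and $v\leq ru$, the ratios $\psi(v)/\psi(u)$ and $v/u$ stay away from $1$. By (\ref{symbol}), these ratios and their derivatives in $(p,q)$ are $O(\beta/k)$ and $O(\beta/n)$, respectively. Hence $R$ and each of its derivatives in $(p,q)$ are $O(\beta)$. Implicit differentiation of $R_q=0$ now gives the bounds on the derivatives. Finally $F'=R_p=R_p+R_q$, which is (\ref{Fprime}).

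(b) We can make $|F'|/k$ and $|F''|/k$ as small as we wish on $\ln W$. Under (H) alone we take $x_1$ small and use (\ref{scales}). Under (RV$_\alpha$), (\ref{Fprime}) gives $F'=o(\beta)$ as $A\to\infty$. Since $F'''=O(\beta)$ and $\ln W$ has length of order one, Taylor's formula then gives $F''=o(\beta)$. Now
\begin{equation}\label{Gder}
G'=a(u)(\psi(u)-k)+F',\qquad G''=a(u)^2\psi(u)+ua'(u)(\psi(u)-k)+F'',
\end{equation}
and $ua'(u)=O(1)$. So there is a fixed small $\delta>0$ such that $G''\asymp k$ for $|p-p_0|\leq\delta$, while $\operatorname{sgn}(p-p_0)G'\geq ck$ on the rest of $\ln W$. Outside $\ln W$ we have $G>Mk>G(p_0)$. This proves all the assertions except $\cE\asymp\beta$.

We know that $\cE\leq F(p_0)=O(\beta)$. For a small fixed $\eta>0$ and $u=e^{p_*}$,
$$
\cE\geq R(u,\eta v_0)\geq k\frac{\psi(\eta v_0)}{\psi(u)}-\frac{2n\eta v_0}{u}\geq(c\eta^{1-\eps}-C\eta)\beta ,
$$
and the last coefficient is positive.
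\end{proof}

\begin{theorem}\label{localthm}
Formula {\rm(\ref{localformula})} holds uniformly for $A\psi(n)\leq k\leq x_1n$.
\end{theorem}

\begin{proof}
By Stirling's formula and Lemmas \ref{llt} and \ref{saddle}(a), the contribution of $W$ to (\ref{integral}) is
$$
\frac{n^{1-\theta}}{m_\theta}\int_{\ln W}\frac{e^{\theta p}e^{-G(p)}}{2\pi k\sigma}\,dp\ \Big[1+O\Big(\frac1\beta\Big)\Big].
$$
The bounds in Lemma \ref{saddle} allow us to apply Laplace's method with relative error $O(1/k)$. The result is $\cA e^{-\cE}[1+O(1/\beta)]$, where
\begin{equation}\label{amplitude}
\cA=\frac{(u/n)^\theta}{m_\theta}\,\frac{n}{k\sigma\sqrt{2\pi G''(p_*)}}
\end{equation}
is evaluated at the saddle point. Since $n^{-C}\leq\cA\leq n^C$, Lemma \ref{window} and (\ref{Ebound}) show that the rest of the integral has relative size $O(n^Ce^{-k})=O(1/\beta)$. Finally, $G''=h_{pp}-h_{pq}^2/h_{qq}$ and $k\sigma^2=-d^2h_{qq}$. Hence $k\sigma^2G''=u^2w^2|\det\nabla^2h(u,v)|$ at the saddle point, and (\ref{localformula}) follows.
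\end{proof}

From now on $(u,v)$ denotes the saddle point unless we say otherwise. For $0<x<1$, let $z_x$ be the unique maximum point in (\ref{rate}).

\begin{lemma}\label{rvlimit}
Assume {\rm(RV$_\alpha$)}, and let $n\to\infty$ with $k/n\to x\in(0,1)$. Then $u\sim u_0$, $z\to z_x$, $G''(p_*)\sim\alpha^2k$ and $\cE/n\to I_\alpha(x)$. Moreover, $\sigma$ has a positive limit that depends only on $\alpha$ and $x$.
\end{lemma}

\begin{proof}
We saw that $F'$ and $F''$ are $o(k)$. So (\ref{shift}) and (\ref{Gder}) give the claims on $u$ and $G''$. By (\ref{scales}), $\beta\asymp n$, so $z$ stays in a compact subset of $(0,1)$. On such a set $f_u(z)$ converges to $1-(1-z)^\alpha$ with all derivatives. Thus $k\mu=n$ forces $z\to z_x$, and the other claims follow.
\end{proof}

\section{Global Precise Deviations}\label{global}

To sum the local estimates, we follow the saddle point as $k$ varies.

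\begin{proof}[Proof of Theorem \ref{main}]
The claims on the size of $\cE$ follow from $\cE\asymp\beta$ and (\ref{scales}). It remains to choose $x_0$ and prove (\ref{globalformula}). Put $t=k/\Delta\asymp1$ and $\lambda=\ln t$. The equations $h_u=h_v=0$ read
$$
(t-1)u\psi'(u)=nv/w=tv\psi'(v).
$$
Therefore
\begin{equation}\label{lambda}
1-e^{-\lambda}=\frac{v\psi'(v)}{u\psi'(u)},\qquad\frac{\partial\cE}{\partial k}=\lambda\asymp\frac\beta k,\qquad\frac{\partial\cE}{\partial n}=\ln z .
\end{equation}
The matrix with rows $(h_{pp},h_{pq})/k$ and $(h_{pq},h_{qq})/\beta$ has bounded entries. Its determinant $G''h_{qq}/(k\beta)$ stays away from zero. The derivatives of $h_p$ and $h_q$ with respect to $\ln k$ are $O(k)$ and $O(\beta)$. So the saddle point is a smooth function of $(n,k)$, and $p$ and $q$ have bounded derivatives with respect to $\ln k$. It follows that
\begin{equation}\label{variation}
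\frac{\partial\ln\cA}{\partial\ln k}=O(1),\qquad\frac{\partial\ln\lambda}{\partial\ln k}=O(1),\qquad\frac{\partial\ln\cE}{\partial\ln k}=\frac{k\lambda}{\cE}\geq c .
\end{equation}

Under (H) alone, choose $x_0<x_1$ with $Mx_0<I_{\bar\alpha}(x_1)$. Under (RV$_\alpha$), given $x_0$, choose $x_1\in(x_0,1)$. In both cases $\cE(n,k)\leq n(I_{\bar\alpha}(x_1)-c)$ for $k\leq x_0n$. This follows from (\ref{Ebound}) in the first case, and from Lemma \ref{rvlimit} and the monotonicity of $\cE$ in the second. By (\ref{crude}), $\PP_\theta(K_n>x_1n)\leq\cA e^{-\cE}e^{-cn}$.

Fix a small $\eta>0$ with $(1+\eta)x_0<x_1$. By Theorem \ref{localthm} and (\ref{variation}),
$$
\frac{\PP_\theta((1+\eta)k<K_n\leq x_1n)}{\cA e^{-\cE}}\leq C\sum_{l>(1+\eta)k}(l/k)^Ce^{-\cE((l/k)^c-1)}\leq Cke^{-c\cE}=O\Big(\frac{1}{\lambda\beta}\Big).
$$
For $0\leq j\leq\eta k$ we have $\cE(n,k+j)-\cE(n,k)=j\lambda(1+O(j/k))\geq j\lambda/2$. Hence
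\begin{align*}
\frac{\PP_\theta(k\leq K_n\leq(1+\eta)k)}{\cA e^{-\cE}}&=\sum_{0\leq j\leq\eta k}\Big[e^{-j\lambda}+O\Big(\Big(\frac{j^2\lambda}{k}+\frac jk+\frac1\beta\Big)e^{-j\lambda/2}\Big)\Big]\\
&=\frac{1}{1-e^{-\lambda}}\Big[1+O\Big(\frac1\beta\Big)\Big],
\end{align*}
because $k\lambda\asymp\beta$ and $\lambda\leq C$. Adding the three parts and using (\ref{lambda}) gives (\ref{globalformula}).
\end{proof}

For Theorem \ref{cramer}, note that $\{\psi(n/T)\geq k\}=\{T\leq\tau\}$. We need a weighted lower tail estimate of the type proved in \cite{JP}.

\begin{lemma}\label{lowertail}
Let $\tau\to0$, $\psi'(v_0)=\tau$, $\beta=\psi(v_0)$ and $\cE_0=\psi(v_0)-\tau v_0=(1-a(v_0))\beta$. Then
$$
\PP_\theta(T\leq\tau)\sim\frac{\tau^{-\theta}e^{-\cE_0}}{m_\theta\,v_0\sqrt{2\pi|\psi''(v_0)|}},\qquad-\ln\PP_\theta(T\leq\tau)\sim\cE_0 .
$$
\end{lemma}

\begin{proof}
Let $\widetilde\PP$ have density $e^{\psi(v_0)-v_0T}$ with respect to $\PP_0$. Under $\widetilde\PP$, the variable $Y=v_0(\tau-T)$ is infinitely divisible with mean zero, variance $V=v_0^2|\psi''(v_0)|\asymp\beta$ and third cumulant $O(\beta)$. Applying (\ref{mass}) at the point $v_0\max\{1,B|s|\}$, we get
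$$
|\widetilde\EE e^{\mathrm isY}|=\exp\Big\{-\int(1-\cos(sv_0y))e^{-v_0y}\rho(dy)\Big\}\leq e^{-c\beta\min\{s^2,|s|^\eps\}} .
$$
By Fourier inversion, the density of $Y/\sqrt V$ converges uniformly to the standard normal density. Since $v_0\tau\asymp\beta\to\infty$, dominated convergence gives
$$
\EE_0\big[T^{-\theta};\tfrac\tau2<T\leq\tau\big]=\tau^{-\theta}e^{-\cE_0}\,\widetilde\EE\Big[\Big(1-\frac{Y}{v_0\tau}\Big)^{-\theta}e^{-Y};0\leq Y<\frac{v_0\tau}2\Big]\sim\frac{\tau^{-\theta}e^{-\cE_0}}{\sqrt{2\pi V}} .
$$
By (\ref{power}), $|\ln\tau|=O(\ln\beta)$, so the right side is $e^{-\cE_0+O(\ln\beta)}$. On the other hand, $\PP_0(T\leq\tau/2)\leq e^{-\cE_0-v_0\tau/2}\leq e^{-(1+c)\cE_0}$. All negative moments of $T$ are finite, because $\psi(u)\geq cu^\eps$ for large $u$. H\"older's inequality therefore shows that $T\leq\tau/2$ is negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cramer}]
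By passing to subsequences, we may assume that $\tau=n/\psi^{-1}(k)$ either stays away from zero or tends to zero. By (\ref{power}), the second case is the case $k/\psi(n)\to\infty$.

Suppose that $\tau\geq c$. In the embedding of Lemma \ref{rep2}, let $U_n$ be the time of the $n$th observation, so that $K_n=N(U_n)$. Almost surely $U_n\sim n/T$ and $N(u)\sim\psi(u)$. By (\ref{power}), $n/\psi^{-1}(K_n)\to T$ almost surely. The law of $T$ has no atoms, since $\rho$ is infinite \cite[Theorem 27.4]{S}. So the distribution functions converge uniformly, and $\PP_\theta(K_n\geq k)-\PP_\theta(T\leq\tau)\to0$. As $\PP_\theta(T\leq c)>0$ by Lemma \ref{lowertail}, the ratio tends to one.

Suppose that $\tau\to0$. Then $b_n\sim\cE_0\asymp\beta$. By (\ref{scales}), both $\beta/k$ and $k/n$ tend to zero under the hypotheses of either (a) or (b). Lemma \ref{saddle} and (\ref{Gder}) give $w\sim u\sim u_0$, $\Delta\sim k$ and $G''(p_*)\sim a(u)^2k$. The equation $k\mu=n$ gives $\psi'(v)\sim\tau$, and so $v\sim v_0$ by (\ref{deriv}). In the same way $v(u_0)\sim v_0$. Since $u^2|\psi''(v)|\asymp n^2/\beta$, we also have
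$$
k\sigma^2=kw^2|\psi''(v)|/\Delta+n-n^2/k\sim u_0^2|\psi''(v_0)| .
$$
Insert these estimates in (\ref{amplitude}) and (\ref{globalformula}), and compare with Lemma \ref{lowertail}. The prefactors agree, so
$$
\PP_\theta(K_n\geq k)\sim e^{\cE_0-\cE}\,\PP_\theta(T\leq\tau).
$$
For any $s\sim v_0$,
$$
R(u_0,s)=n\ln\Big(1-\frac{\tau s}{n}\Big)-k\ln\Big(1-\frac{\psi(s)}k\Big)=\psi(s)-\tau s+(1+o(1))\frac{\beta^2}{2k}.
$$
The functions $R(u_0,s)$ and $\psi(s)-\tau s$ are maximal at $v(u_0)$ and $v_0$, respectively. Hence $F(p_0)=\cE_0+(1+o(1))\beta^2/(2k)$. By (\ref{Fprime}) and (\ref{shift}), $F(p_0)-\cE$ is $O(\beta^2/k)$ under (H), and $o(\beta^2/k)$ under (RV$_\alpha$). This proves (a). It also proves (b), where $b_n\sim(1-\alpha)\beta$.
\end{proof}

\section{Converse Results}\label{converses}

We first prove Theorem \ref{converse}, and we no longer assume (H). By (\ref{symbol}) and the Arzel\`a-Ascoli theorem, every sequence $u_j\to\infty$ has a subsequence along which $\psi(u_j\,\cdot)/\psi(u_j)$ converges locally uniformly on $(0,\infty)$ with all derivatives. Let $\cL$ be the set of these limits. Each $\phi\in\cL$ is a Bernstein function with $\phi(1)=1$, so either $\phi\equiv1$ or $\phi'>0$ everywhere. If $\phi\in\cL$ and $u>0$, then $\phi(u\,\cdot)/\phi(u)\in\cL$. Fix $x\in(0,1)$ and define
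$$
\cJ(\phi)=\sup_{0<z<1}\big\{\ln z-x\ln(1-\phi(1-z))\big\},
$$
with $\cJ(\phi)=\infty$ for $\phi\equiv1$.

\begin{lemma}\label{array}
Let $\phi\in\cL$ be the limit along $u_j$. If $n_j\to\infty$ and $k_j/n_j\to x$, then $n_j^{-1}\ln\QQ_{u_j}(S_{k_j}\leq n_j)\to-\cJ(\phi)$.
\end{lemma}

\begin{proof}
We have $f_{u_j}(z)\to f(z)=1-\phi(1-z)=\sum_lP(l)z^l$ for $0<z<1$, where $P(l)=\lim_jP_{u_j}(l)$ and $\sum_lP(l)\leq1$. The upper bound follows from $\QQ_u(S_k\leq n)\leq z^{-n}f_u(z)^k$.

For the lower bound we may assume that $P(1)=\phi'(1)>0$. Let $g_m(z)=\sum_{l\leq m}P(l)z^l$. Restrict all summands to $\{1,\dots,m\}$, where $P_{u_j}\geq(1-o(1))P$. Apply Cram\'er's theorem to the law $P(l)/g_m(1)$ on this set, at the level $1/x>1$. We obtain the lower bound $-\sup_z\{\ln z-x\ln g_m(z)\}$. Now let $m\to\infty$, using $0\leq f/g_m-1\leq\sum_{l>m}P(l)/P(1)$.
\end{proof}

\begin{lemma}\label{constant}
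Suppose that $\frac1n\ln\PP_0(K_n\geq xn)\to-I>-\infty$. Then $\cL$ contains a nonconstant function, and $\cJ(\phi)=I$ for every nonconstant $\phi\in\cL$.
\end{lemma}

\begin{proof}
Write $k=\lceil xn\rceil$. Let $\phi$ be the limit along $u_j$, and put $n_j=\lfloor\psi(u_j)/x\rfloor$. For $n=n_j$ and $u=u_j$, the Poisson factor in (\ref{tailrep}) is $e^{-o(n)}$. So Lemma \ref{array} gives $\cJ(\phi)\geq I$ for every $\phi\in\cL$.

Put $Q_n(u)=\QQ_u(S_{k-1}\leq n-1)$. By the last inequality, Lemma \ref{array} and compactness,
$$
\sup\{Q_n(u):\psi(u)\geq\sqrt k\}\leq e^{-nI+o(n)} .
$$
The probability $\PP(\xi_k\leq\sqrt k)$ is superexponentially small. For each $\delta>0$, the probability $\PP(|\xi_k/k-1|>\delta)$ is exponentially small. Therefore the event $|\xi_k/k-1|>\delta$ contributes a vanishing fraction of the expectation in (\ref{tailrep}). Letting $\delta\to0$ slowly, we find points $u_n'$ with
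$$
\psi(u'_n)\sim xn,\qquad\tfrac1n\ln Q_n(u_n')\to-I .
$$
By Lemma \ref{array}, every limit along a subsequence of $(u'_n)$ has $\cJ=I$. In particular it is nonconstant.

Now let $\phi$ be any nonconstant limit along a sequence $u_j$, and take $n_j$ as above. Then $\psi(u'_{n_j})\sim\psi(u_j)$. Since $\phi$ is strictly increasing, $u'_{n_j}/u_j\to1$. So $\phi$ is also the limit along $u'_{n_j}$, and $\cJ(\phi)=I$.
\end{proof}

The next lemma is the main step. In logarithmic coordinates its hypothesis is a fixed point equation of Lax-Oleinik type. We borrow from weak KAM theory \cite{Fa} the idea of following an optimal orbit backwards.

\begin{lemma}\label{rigidity}
Let $0<I<\infty$. There is $\alpha>0$, depending only on $x$ and $I$, with the following property. If $\phi$ is a nonconstant Bernstein function with $\phi(1)=1$ and $\cJ(\phi(u\,\cdot)/\phi(u))=I$ for all $u>0$, then $\phi(u)=u^\alpha$.
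\end{lemma}

\begin{proof}
For $\ell>0$ define
$$
\chi(\ell)=-\ln\big(1-e^{-I/x}(1-e^{-\ell})^{1/x}\big).
$$
This function is positive, bounded and smooth, with $\chi(0+)=0$. Since $x<1$, we have $\chi'(\ell)\to0$ both as $\ell\to0$ and as $\ell\to\infty$. So $\alpha=\max_\ell\chi(\ell)/\ell$ is attained at some $\ell_*\in(0,\infty)$.

Put $\Phi(p)=\ln\phi(e^p)$, and substitute $u=e^p$ and $1-z=e^{-\ell}$. The inequality $\cJ\leq I$ becomes
\begin{equation}\label{LO}
\Phi(p)-\Phi(p-\ell)-\chi(\ell)\geq0,\qquad p\in\mathbb R,\ \ell>0 .
\end{equation}
Iterating (\ref{LO}) shows that $\phi(0+)=0$. Thus the function of $z$ in the definition of $\cJ$ tends to $0$ as $z\to1$. It tends to $-\infty$ as $z\to0$. Since $I>0$, its supremum is attained. So for every $p$ there is $\ell\in(0,\infty)$ for which (\ref{LO}) is an equality. At such a pair both partial derivatives of the left side vanish, that is,
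$$
\Phi'(p)=\Phi'(p-\ell)=\chi'(\ell).
$$
Start from any $p_1\in\mathbb R$. Choose such an $\ell_j$ for $p_j$, and put $p_{j+1}=p_j-\ell_j$. Then $\chi'(\ell_j)=\Phi'(p_1)>0$ for all $j$. Hence the $\ell_j$ stay in a compact subset of $(0,\infty)$.

Let $\Psi(p)=\Phi(p)-\alpha p$. By (\ref{LO}) with $\ell=\ell_*$, we have $\Psi(p-\ell_*)\leq\Psi(p)$. So $\Psi$ is bounded above on $(-\infty,p_1]$. On the other hand,
$$
\Psi(p_{j+1})-\Psi(p_j)=\alpha\ell_j-\chi(\ell_j)\geq0 .
$$
These increments must therefore tend to zero. Any limit point $\ell$ of $(\ell_j)$ is then a zero of the nonnegative function $\alpha\ell-\chi(\ell)$, so $\chi'(\ell)=\alpha$. We conclude that $\Phi'(p_1)=\alpha$, and $p_1$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Assume (i). By Lemmas \ref{constant} and \ref{rigidity}, $\cL$ has exactly one nonconstant element, namely $u^\alpha$. Concavity gives $\alpha\leq1$, and $\alpha=1$ would give $\cJ=0$. So $0<\alpha<1$. The limit points of $a(u)$ as $u\to\infty$ are the numbers $\phi'(1)$ with $\phi\in\cL$. They form a subset of $\{0,\alpha\}$ that contains $\alpha$. This subset is an interval, because $a$ is continuous. Hence $a(u)\to\alpha$, which is (ii).

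Assume (ii). By Theorem \ref{main} and Lemma \ref{rvlimit}, both $\PP_0(K_n=\lceil xn\rceil)$ and $\PP_0(K_n\geq xn)$ equal $e^{-nI_\alpha(x)+o(n)}$ for every $x\in(0,1)$. Since $I_\alpha$ is continuous and increasing on $[0,1]$ with $I_\alpha(0)=0$, this gives (iii). Finally, (iii) implies (i), because $I_\alpha$ is continuous, increasing and positive on $(0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{prefactor}]
Put $\Xi(n,k)=\cE(n,k)-nI_\alpha(k/n)$. This vanishes when $\psi(u)=\kappa u^\alpha$. Apply (\ref{amplitude}) and Lemma \ref{rvlimit} to both models. Uniformly for $x'\leq k/n\leq x''$,
\begin{equation}\label{ratio}
\delta_{n,k}=-\Xi(n,k)+\theta\ln\frac{\psi^{-1}(k)}{k^{1/\alpha}}+\ln\frac{m_{\alpha,\theta}}{m_\theta}+o(1).
\end{equation}
Let $\omega$ be either the constant $1$ or the function $\ln$. We claim that $\Xi=O(\omega(n))$ if and only if $\psi(u)=\kappa u^\alpha+O(\omega(u))$, and that $\Xi\to\gamma$ if and only if $\psi(u)=\kappa u^\alpha+\gamma+o(1)$.

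The claim implies the theorem. Indeed, the second term in (\ref{ratio}) is always $O(\ln n)$, which gives (a). By (a), each of the conditions in (b) and (c) implies $\psi(u)\sim\kappa u^\alpha$. The second term then converges to $-(\theta/\alpha)\ln\kappa$, and (b) and (c) follow.

\emph{Sufficiency.} Let $g(u)=\psi(u)-\kappa u^\alpha$, and let $h^0$ be the function $h$ built from $\kappa u^\alpha$. By Lemmas \ref{saddle} and \ref{rvlimit}, both minimax problems can be restricted to a common set on which $u\asymp u_0$ and $v/u$ lies in a compact subset of $(0,1)$. On this set
$$
h-h^0=g(u)-k\ln\Big(1+\frac{g(u)-g(v)}{\kappa u^\alpha-\kappa v^\alpha}\Big)=g(u)+O(|g(u)-g(v)|).
$$
Since $\ln u\asymp\ln n$, both estimates for $\Xi$ follow.

\emph{Necessity.} By (\ref{lambda}) and Lemma \ref{rvlimit} for both models, $\nabla\Xi\to0$. So the hypothesis on $\Xi$ extends from integer to real $(n,k)$. Fix $x\in(x',x'')$, and now let
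$$
r=1-z_x,\qquad t=\frac1{1-r^\alpha},\qquad D(u)=t\big(\psi(ru)-r^\alpha\psi(u)\big).
$$
For any $u$, put $\Delta=\psi(u)-\psi(ru)$. The inequality $k\ln(k/\Delta)-k\geq k\ln t-t\Delta$ gives
\begin{equation}\label{dual}
h(u,ru)\geq k\ln t+n\ln z_x+D(u),
\end{equation}
with equality when $k=t\Delta$. Also $k\ln t+n\ln z_x\leq nI_\alpha(k/n)$, with equality when $k=xn$.

First take $k=xn$, and let $u$ be the first coordinate of the saddle point. Then $\cE\geq h(u,ru)$, so $D(u)\leq\Xi(n,xn)$. This $u$ is continuous in $n$ and tends to infinity, so it takes all large values. Next let $u$ be given, and choose $k=t\Delta$ and $n=t(1-r)u\psi'(ru)$. Then $k\mu=n$ at $v=ru$, so this $v$ maximizes $h(u,\cdot)$. Hence $\cE\leq h(u,ru)$, and equality in (\ref{dual}) gives $D(u)\geq\Xi(n,k)$. Here $n/k=z_xf_u'(z_x)/f_u(z_x)\to1/x$ as $u\to\infty$. The two bounds show that $D(u)=O(\omega(u))$, or that $D(u)\to\gamma$, according to the hypothesis.

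It remains to recover $\psi$ from $D$. Telescoping gives
$$
\psi(u)=r^{m\alpha}\psi(ur^{-m})+\frac1t\sum_{j=0}^{m-1}r^{j\alpha}D(ur^{-j-1}).
$$
The sum converges as $m\to\infty$, so the first term has a finite limit. By regular variation, this limit is $\kappa u^\alpha$ for a constant $\kappa\geq0$. Since $t^{-1}\sum_{j\geq0}r^{j\alpha}=1$, the difference $\psi(u)-\kappa u^\alpha$ is $O(\omega(u))$, or tends to $\gamma$, respectively. Finally $\kappa>0$, because $\psi$ grows faster than $\ln u$.
\end{proof}

\section{Concluding Remarks}\label{remarks}

The proofs of the LDP in \cite{FH,BF} go through the moment generating function. One value of that function cannot replace condition (i) of Theorem \ref{converse}. To see this, fix $r,\alpha\in(0,1)$ and let
$$
\rho=\sum_{j\in\mathbb Z}r^{-j\alpha}\delta_{r^j},\qquad z=1-r,\qquad t=\frac{1}{1-r^\alpha}.
$$
Then $\psi(ru)=r^\alpha\psi(u)$, so (H) holds and $f_u(z)=1/t$ for all $u$. The tail of $\rho$ is not regularly varying. The identity in (\ref{tailrep}) gives $\PP_0(K_n\geq k)\leq t^{1-k}z^{1-n}$ for all $k$. For a lower bound, take $v=ru$, choose $u$ with $\psi(u)\mu=n$, and put $k=\lfloor\psi(u)\rfloor$. The Berry-Esseen theorem for the law (\ref{tilted}) and the inequality in (\ref{tailrep}) give $\PP_0(K_n\geq k)\geq t^{-k}z^{-n}e^{-O(\sqrt n)}$. Therefore
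$$
\frac1n\ln\EE_0t^{K_n}\to-\ln\big(1-(1-1/t)^{1/\alpha}\big),
$$
which is exactly the Ewens-Pitman limit at this $t$. Yet by Theorem \ref{converse}, $\frac1n\ln\PP_0(K_n\geq xn)$ has a finite nonzero limit for no $x\in(0,1)$. Theorem \ref{main} still gives the precise tail of this model for small $x$.

Peng and Zhou \cite{PZ} observed that $I_\alpha''(0+)$ passes from $+\infty$ to $0$ at $\alpha=\frac12$. Theorem \ref{converse} shows that this transition is shared by all models satisfying (RV$_\alpha$). The polynomial scale $n^{(\frac1\alpha-1)\theta-\frac12}$ of their local formula is more special. By Theorem \ref{prefactor}, it persists exactly when $\psi$ stays within a bounded distance of a stable exponent.

Some cases are left open. Our precise estimates exclude the boundary indices $0$ and $1$. Without regular variation they reach only a small multiple of $n$, because we have not shown that the saddle point is unique beyond that range. The implication (i)$\Rightarrow$(ii) is proved only for $\theta=0$.

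\end{document}
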